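\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^d}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
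\newcommand{\sT}{\mathsf{T}}

\title{Proximal Gradient Dynamics Beyond the Step Size $1/L$:\\
Oscillation, Universality, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a composite optimization problem decreases along the
continuous-time proximal gradient dynamics for every step size, as it does
along a gradient flow. This letter shows that the resemblance to gradient
flows breaks down as soon as the step size exceeds $1/L$.
First, we prove that the dynamics are universal. Every polynomial
differential equation is reproduced exactly, up to a change of time, by the
dynamics of a strongly convex nuclear-norm regularized least squares problem
with condition number arbitrarily close to one.
We then prove that no algorithm can decide whether the cost of a matrix
recovery problem decays exponentially along a given trajectory. This answers
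a question of Gokhale, Davydov, and Bullo.
Moreover, we show that quadratic costs with polyhedral regularizers never
produce oscillating convergent trajectories, at any step size.
Finally, we discuss the LASSO problem, an explicit $4\times4$ spiral, and
matrix factorization.
\end{abstract}

\section{Introduction}
Sparse and low-rank estimation problems are usually posed as the minimization
of a least squares loss plus a nonsmooth convex regularizer. The proximal
gradient dynamics~\cite{AA15,HJ21} solve such problems in continuous time,
and serve as a model of analog and neural solvers. Gokhale, Davydov, and
Bullo~\cite{GDB24} proved that the cost is nonincreasing along these dynamics
for every step size $\alpha>0$, and not only in the classical range
$\alpha\le1/L$, where $L$ is the smoothness constant of the loss. They drew
from this an analogy with gradient flows. They also asked whether the cost
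decays exponentially for matrix recovery and matrix factorization with
nuclear-norm regularization.

Gradient flows of analytic or semialgebraic functions are far more rigid than
monotonicity alone suggests. Their trajectories approach a limit from a
definite direction, and they do not oscillate. It is natural to ask whether
the proximal gradient dynamics share this rigidity at every step size. If
they did, the support or rank produced by the solver would always settle in
finite time. We show that this is true for the LASSO problem. For matrix
recovery we show that the approach to the minimizer can be as complicated as
the solution of an arbitrary polynomial differential equation.

\textit{Related Work:} Kurdyka, Mostowski, and Parusi\'nski~\cite{KMP00}
proved Thom's conjecture that the secants of a convergent analytic gradient
trajectory have a limit. The stronger non-oscillation conjecture was settled
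in recent preprints, for analytic potentials~\cite{NO1} and for potentials
definable in an o-minimal structure~\cite{NO2}. Spiraling gradient
trajectories are known for convex functions that are not
semialgebraic~\cite{BP22,DHL22} and for singular metrics~\cite{G14}. For
proximal methods, finite identification of the support or rank is known under
nondegeneracy assumptions~\cite{BRR12,LFP17}. Zhou and So~\cite{ZS17} showed
that the error bound behind linear convergence holds for the nuclear norm
under strict complementarity, and can fail without it.

Universality has been studied for potential well dynamics~\cite{T17} and for
the Euler equations~\cite{CMP22}. The latter work also uses a
compactification of polynomial systems on a sphere. \v{S}\'ima and
Orponen~\cite{SO03} showed that symmetric Hopfield networks, driven by a
clock, can simulate convergent computations of finite asymmetric networks. We
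also use a clock. In our setting the cost is convex and the simulation is
exact for infinite time.

\textit{Contributions:} Our main result, Theorem~\ref{thm:universal}, embeds
any polynomial differential equation in the proximal gradient dynamics of a
matrix recovery problem. The measurement operator is nearly an isometry, the
dynamics are contracting, and $\alpha L$ is arbitrarily close to one.
Theorem~\ref{thm:polyhedral} shows that nothing of the kind occurs for
polyhedral regularizers, with no nondegeneracy assumption. In
Theorem~\ref{thm:undecidable} we prove that exponential decay of the matrix
recovery cost can fail, and that it is undecidable from rational data whether
it holds along a given trajectory.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:universal}
proves universality and Section~\ref{sec:undecidable} proves undecidability.
Section~\ref{sec:apps} gives examples. Supporting lemmas are collected in the
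Appendix.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}
\emph{Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the
Euclidean (Frobenius) inner product and norm, $\|\cdot\|_{\rm op}$ for the
operator norm, and $\|\cdot\|_*$ for the nuclear norm. The number of nonzero
entries of $y$ is $\|y\|_0$. For symmetric $U$, the matrix $U_+$ is obtained
by replacing the negative eigenvalues of $U$ by zero. The unit sphere of
$\R^{d+1}$ is $\Sph$, with coordinates $\zeta_0,\dots,\zeta_d$.

\begin{defn}[Non-oscillation]
A curve $x\colon[0,\infty)\to\R^n$ is \emph{non-oscillating} if, for every
semialgebraic set $\Omega$, the set $\{t \mid x(t)\in\Omega\}$ is a finite
union of points and intervals.
\end{defn}

We study the problem
\begin{equation}\label{eq:problem}
  \min_x\ F(x)=f(x)+g(x),
\end{equation}
where $f$ is quadratic with Hessian $Q$, and $g$ is convex, closed, and
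proper. We set $L=\|Q\|_{\rm op}$ and write $F^*$ for the optimal value. Our
main instance is \emph{matrix recovery},
\begin{equation}\label{eq:recovery}
  \min_{X\in\R^{n\times n}}\ \tfrac12\|b-\cA[X]\|^2+\lambda\|X\|_*,
\end{equation}
where $\cA$ is linear and $Q=\cA^*\cA$.

\subsection{The dynamics and their output}
The proximal gradient dynamics with step size $\alpha>0$ are
\begin{equation}\label{eq:pgd}
  \dot x=-x+z,\qquad z=\prox_{\alpha g}\bigl(x-\alpha\nabla f(x)\bigr).
\end{equation}
The vector field is globally Lipschitz, so solutions are unique and exist for
all time. We call $z$ the \emph{output}. It is the variable that the
regularizer makes sparse or of low rank. For~\eqref{eq:recovery} the proximal
map soft-thresholds the singular values by $\alpha\lambda$, and we write $Z$
for the output. For finite-valued $g$, \cite[Theorem~1]{GDB24} gives
\begin{equation}\label{eq:dissipation}
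  \tfrac{d}{dt}F(x(t))\le-\alpha^{-1}\|\dot x(t)\|^2
  \quad\text{for almost all }t.
\end{equation}

\subsection{Step sizes below $1/L$}\label{sec:below}
Suppose $\alpha L<1$, so that $W=I-\alpha Q$ is positive definite. We have
$\prox_{\alpha g}=\nabla\psi$, where $\psi$ is the convex conjugate of
$\frac12\|\cdot\|^2+\alpha g$. In the variable $\xi=W^{1/2}x$, the
dynamics~\eqref{eq:pgd} are the Euclidean gradient flow of
\[
  \tfrac12\|\xi\|^2-\psi\bigl(W^{1/2}\xi-\alpha\nabla f(0)\bigr),
\]
a form of the forward-backward envelope~\cite{PB13}. This potential has a
Lipschitz gradient, and it is semialgebraic when $g$ is. Thus, below $1/L$,
matrix recovery is a gradient flow of a definable potential, the class for
which~\cite{NO2} establishes non-oscillation of convergent trajectories. We
quote~\cite{NO2} only for comparison, and none of our proofs uses it.

\section{Universality of the proximal gradient dynamics}\label{sec:universal}
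We now state the main result.

\begin{thm}[Universality of matrix recovery]\label{thm:universal}
Let $h\colon\R^d\to\R^d$ be a polynomial map and let $\varepsilon\in(0,1)$.
There exist $n$, $\cA$, and $b$ with
\[
 (1-\varepsilon)\|X\|^2\le\|\cA[X]\|^2\le(1+\varepsilon)\|X\|^2
 \quad\text{for all }X,
\]
such that the dynamics~\eqref{eq:pgd} for problem~\eqref{eq:recovery}, with
$\alpha=\lambda=1$, have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Any two trajectories satisfy
  $\|X(t)-X'(t)\|\le\e^{-(1-\varepsilon)t}\|X(0)-X'(0)\|$.
\item For every maximal forward solution $y\colon[0,\tau_{\max})\to\R^d$ of
  $dy/d\tau=h(y)$, there are an initial state $X(0)$ and an increasing
  bijection $\tau\colon[0,\infty)\to[0,\tau_{\max})$ such that, for all
  $t\ge0$, we have $Z_{11}(t)>0$ and
  \begin{equation}\label{eq:readout}
    \frac{Z_{1,i+1}(t)}{Z_{11}(t)}=y_i(\tau(t)),\qquad i=1,\dots,d.
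  \end{equation}
\item Along the same trajectory, with $y=y(\tau(t))$,
  \begin{equation}\label{eq:rank}
    \rank Z(t)=1+(1+\|y\|_0)^2+\mathbf 1_{\{y_1>0\}}.
  \end{equation}
\end{enumerate}
\end{thm}

The idea is as follows. After the leak $-X$ is removed, the dynamics take the
form $\dot U=\cW(U_+)$. The obstacle is that $\cW$ must be self-adjoint. We
give $U$ two diagonal blocks that decay at different rates. A self-adjoint
operator may couple the first block to the second through an arbitrary
kernel, provided that it couples the second to the first through the
transposed kernel. Because the rates differ, the antisymmetric parts of the
two couplings do not cancel. What remains of them steers the leading
eigenvector of $U$ along any prescribed vector field.

\begin{proof}
The construction uses an integer $m$ and a number $\omega>0$, which are fixed
in Step~3.

\emph{Step 1: Compactification.} Choose an odd positive integer
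$\nu\ge\deg h$ and set
\begin{align*}
  H(\zeta)&=\bigl(0,\ \zeta_0^{\nu}\,
     h(\zeta_1/\zeta_0,\dots,\zeta_d/\zeta_0)\bigr),\\
  Y(\zeta)&=\omega\bigl(H(\zeta)-\ip{\zeta}{H(\zeta)}\zeta\bigr).
\end{align*}
Then $Y$ is an odd polynomial vector field tangent to $\Sph$. Let $\zeta(s)$
solve $d\zeta/ds=Y(\zeta)$, starting from the unit vector in the direction of
$(1,y(0))$. The equator $\zeta_0=0$ is invariant, so $\zeta_0(s)>0$ for all
$s$. Differentiating $\zeta_i/\zeta_0$ shows that
\begin{equation}\label{eq:projective}
  \frac{\zeta_i(s)}{\zeta_0(s)}=y_i(\tau),\qquad
  \tau=\omega\int_0^s\zeta_0^{\nu-1}\,ds'.
\end{equation}
The map $s\mapsto\tau$ is onto $[0,\tau_{\max})$. Otherwise $\tau$ would stay
in a compact subinterval, $\zeta_0$ would be bounded away from zero, and the
integral would diverge.

\emph{Step 2: Three kernels.} By a \emph{kernel} we mean a function of
$(\zeta,\zeta')\in\Sph\times\Sph$ given by a polynomial that is even in each
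argument. We write $\sK^\top(\zeta,\zeta')=\sK(\zeta',\zeta)$. Call a triple
of kernels $(\sA,\sB,\sC)$ \emph{admissible} if, on the diagonal
$\zeta'=\zeta$,
\begin{equation}\label{eq:admissible}
  \sA=\sB=\sC,\qquad \nabla_{\zeta'}(\sA-2\sB+\sC)=0,
\end{equation}
where the gradient is taken on the sphere.

Let $\D$ and $\D'$ denote differentiation along $Y$ in $\zeta$ and in
$\zeta'$, and put $\D_\pm=\frac12(\D\pm\D')$. These operators commute and map
kernels to kernels. The operator $\D_+$ preserves symmetry, antisymmetry, and
vanishing on the diagonal. The operator $\D_-$ exchanges symmetric and
antisymmetric kernels. Define
\begin{gather*}
  \sT=12m\bigl(1-\ip{\zeta}{\zeta'}^2\bigr),\\
  \sP=2+(1+\D_-+\D_-^2)\sT,\qquad \sS=3+\D_-^2\sT .
\end{gather*}
Then $\sS$ is symmetric and $\sP^\top=2+(1-\D_-+\D_-^2)\sT$. Set
\begin{equation}\label{eq:ABC}
\begin{gathered}
  \sA=4+(1-\D')\sP,\qquad \sB=(2-\D')\sS,\\
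  \sC=(3-\D')\sP^\top .
\end{gathered}
\end{equation}
Write $\mathrm E=2-\D_+$, so that $2-\D'=\mathrm E+\D_-$. Expanding gives
\begin{align*}
  \sB&=6+(\mathrm E\D_-^2+\D_-^3)\sT,\\
  \sA-\sB&=(\mathrm E+\mathrm E\D_--1)\sT,\\
  \sC-\sB&=(\mathrm E-\mathrm E\D_-+1)\sT .
\end{align*}
The last two kernels vanish on the diagonal. Their sum $2\mathrm E\sT$ is
also symmetric, so its differential vanishes there. Hence $(\sA,\sB,\sC)$ is
admissible.

\emph{Step 3: From kernels to matrices.} Expanding in $\omega$,
\[
 (\sA,\sB,\sC)=(6+\sT,\,6,\,6+3\sT)
   +m\sum_{j=1}^3\omega^j(\sA_j,\sB_j,\sC_j).
\]
The triples $(\sA_j,\sB_j,\sC_j)$ do not depend on $m$ or $\omega$. They are
admissible because~\eqref{eq:admissible} is linear and holds for all
$\omega$. Lemma~\ref{lem:gram} represents them by matrices $A_j,B_j,C_j$ on
$(\R^{d+1})^{\otimes k}$, for some $k$. The entries are even polynomials in
$\zeta$, of degree at most some $d_0\ge2$. Fix $m\ge k$ with
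$2m\ge d_0+\nu+1$. Extend these matrices to $(\R^{d+1})^{\otimes m}$ by
tensoring with the identity, which does not change their degree.

Put $a=\zeta^{\otimes m}$ and $a'=\zeta'^{\otimes m}$. Let $\pi_i$ act as
$I-\zeta\zeta^\top$ on the $i$th tensor factor, and let
$\Pi=\sum_{i=1}^m\pi_i$. The eigenvalues of $\Pi$ are nonnegative integers,
its null space is $\R a$, and $12\,a'^\top\Pi a'=\sT$. Define
\begin{align*}
  A&=6I+12\Pi+m\textstyle\sum_j\omega^jA_j,\\
  B&=6I+m\textstyle\sum_j\omega^jB_j,\\
  C&=6I+36\Pi+m\textstyle\sum_j\omega^jC_j,
\end{align*}
and
\begin{equation}\label{eq:N}
  N(\zeta)=\begin{pmatrix}A&-B\\-B^\top&C\end{pmatrix}.
\end{equation}
By Lemma~\ref{lem:gram}, $N$ is symmetric and annihilates $(a,a)$, and
\[
  a'^\top Aa'=\sA,\quad a'^\top Ba'=\sB,\quad a'^\top Ca'=\sC .
\]
For $\omega=0$ we have $N\succeq12I$ on $(a,a)^\perp$. Fix $\omega>0$ so
small that
\begin{equation}\label{eq:gap}
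  N(\zeta)\succ4I\ \text{ on }(a,a)^\perp,\quad\text{for all }\zeta\in\Sph.
\end{equation}

\emph{Step 4: A self-adjoint feedback.} We add a clock $r\in(0,1]$ and write
$p=(r,\zeta)$. Let
\begin{gather*}
  R=\diag(I,rI),\qquad v=(a,ra),\\
  K=\diag(I-\pi_1,I-\pi_1).
\end{gather*}
Let $\cH$ be the Euclidean space of pairs $(U,q)$, where $U$ is symmetric of
the same size as $N$ and $q\in\R^{(d+1)\times(d+1)}$. Define
$\Gamma(p)=(U,q)\in\cH$ by
\begin{equation}\label{eq:U}
  U=r^3\bigl(4I-R^{-1}NR^{-1}-2K\bigr),\quad q=2r^3\zeta\zeta^\top .
\end{equation}
The terms $K$ and $q$ are needed only for the rank formula and for
Section~\ref{sec:undecidable}.

Since $R^{-1}v=(a,a)$ and $Kv=v$, we have $Uv=2r^3v$. If $w\ne0$ and
$R^{-1}w\perp(a,a)$, then $w^\top Uw<0$, by~\eqref{eq:gap} and because
$\|R^{-1}w\|\ge\|w\|$ and $K\succeq0$. So $U$ is negative definite on a
hyperplane, and it has exactly one positive eigenvalue. Therefore
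\begin{equation}\label{eq:Uplus}
\begin{gathered}
  (U_+,q)=\frac{2r^3}{1+r^2}\,\Psi(p),\\
  \Psi(p):=\bigl(vv^\top,(1+r^2)\zeta\zeta^\top\bigr).
\end{gathered}
\end{equation}

Let $V=r^{-1}(\D-r\partial_r)\Gamma$. Each entry of $V$ is a combination of
$1,r,r^2$ whose coefficients are even polynomials in $\zeta$ of degree at
most $d_0+\nu+1\le2m$. Since $\|\zeta\|=1$, every such function is a linear
combination of entries of $vv^\top$. Hence $V=\cW_0\Psi$ for a fixed linear
map $\cW_0$ on $\cH$.

Now let $p'=(r',\zeta')$. In $\ip{\Gamma(p)}{\Psi(p')}$ the terms $K$ and $q$
contribute $\mp2r^3(1+r'^2)\ip{\zeta}{\zeta'}^2$, and they cancel. This
leaves
\[
 \ip{\Gamma(p)}{\Psi(p')}=4r^3r'^2-r^3(\sA-4)+2r^2r'\sB-rr'^2\sC .
\]
Applying $r^{-1}(\D-r\partial_r)$ gives
\begin{align}
 \ip{V(p)}{\Psi(p')}={}&r^2(3-\D)(\sA-4)+r'^2(1-\D)\sC\nonumber\\
   &-2rr'(2-\D)\sB-12r^2r'^2.\label{eq:kernel}
\end{align}
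By~\eqref{eq:ABC}, the first two terms equal
\[
  r^2(3-\D)(1-\D')\sP\quad\text{and}\quad r'^2(1-\D)(3-\D')\sP^\top,
\]
and the third equals $-2rr'(2-\D)(2-\D')\sS$. Exchanging $p$ and $p'$ swaps
the first two terms and fixes the other two. By Lemma~\ref{lem:selfadjoint},
there is a \emph{self-adjoint} $\cW$ on $\cH$ with $V(p)=\cW\Psi(p)$ for all
$p$.

Follow the curve $p(s)=(\e^{-s},\zeta(s))$, along which $d\Gamma/ds=rV$.
Change time by $\dot s=2r^2/(1+r^2)$ with $s(0)=0$. This is an increasing
bijection of $[0,\infty)$. By~\eqref{eq:Uplus},
\begin{equation}\label{eq:core}
  \tfrac{d}{dt}(U,q)=\cW(U_+,q).
\end{equation}
Since $\Gamma\to0$ as $s\to\infty$, its initial value is
$\Gamma(0)=-\int_0^\infty rV\,ds$. Thus $\Gamma(0)=\cW\xi$ for some
$\xi\in\cH$.

\emph{Step 5: The recovery problem.} Define a linear map
$\iota\colon\cH\to\R^{n\times n}$ as follows. The matrix $\iota(U,q)$ is
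block diagonal. Its first block is $U$. Next come the three diagonal entries
$\frac35q_{01},\frac45q_{01},-q_{01}$. For every other ordered pair $(i,j)$
there follow two diagonal entries $q_{ij},-q_{ij}$. Since $c_+-(-c)_+=c$ for
real $c$, and $(\frac35)^2+(\frac45)^2=1$,
\begin{equation}\label{eq:iota}
  \iota^*\bigl(\iota(U,q)_+\bigr)=(U_+,q).
\end{equation}
Let $\ell$ be the position of the entry $\frac35q_{01}$. Choose a symmetric
$\tilde X_0$ with $\iota^*\tilde X_0=\xi$ and $(\tilde X_0)_{\ell\ell}=0$.
This can be done using only the first block and the positions of the entries
$-q_{ij}$. Set
\[
  \tilde X(t)=\tilde X_0+\int_0^t(\iota\Gamma)_+\,dt'.
\]
By~\eqref{eq:core} and~\eqref{eq:iota},
$\iota\cW\iota^*\tilde X(t)=\iota\Gamma(t)$ for all $t$.

Let $\cM=\eta\,\iota\cW\iota^*$, with $\eta>0$ so small that
$\|\cM\|_{\rm op}\le\varepsilon$. For any $\kappa>0$, the curve
$X(t)=\kappa\e^{-t}\tilde X(\eta t)$ satisfies
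\begin{equation}\label{eq:X}
\begin{gathered}
  \dot X=-X+(\cM X)_+,\\
  (\cM X)_+=\kappa\eta\,\e^{-t}\bigl(\iota\Gamma(\eta t)\bigr)_+ .
\end{gathered}
\end{equation}
Take $\kappa$ with $\|X(0)\|\le1/8$. Lemma~\ref{lem:embedding}, with
$X^\star=0$, gives $\cA$ and $b$ with $\cA^*\cA=\mathrm{Id}-\cM$ for which
$X(t)$ is a trajectory of~\eqref{eq:pgd} with output $Z=(\cM X)_+$. These
data do not depend on $y(0)$.

The map $X\mapsto X-\nabla f(X)$ has linear part $\cM$, and the proximal map
is nonexpansive. So the output is a globally $\varepsilon$-Lipschitz function
of the state, which proves (i). The first block of $Z$ is a positive multiple
of $vv^\top$. In lexicographic order the first $d+1$ entries of $v$ are
$\zeta_0^{m-1}(\zeta_0,\dots,\zeta_d)$, so~\eqref{eq:projective} proves (ii).
Finally, $q$ has $(1+\|y\|_0)^2$ nonzero entries. Each gives one positive
diagonal entry of $Z$, except that a positive $q_{01}$ gives two. This
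proves (iii).
\end{proof}

\begin{remark}
Every value $\alpha L>1$ occurs. The trajectories above consist of symmetric
matrices, so they do not change if $Q$ is redefined to be $L\cdot\mathrm{Id}$
on antisymmetric matrices, for any $L\ge1+\varepsilon$. Multiplying $F$ by a
constant then gives any desired $\alpha$. The range $\alpha L<1$ of
Section~\ref{sec:below} therefore cannot be enlarged past its endpoint.
\end{remark}

\begin{remark}
The problems in Theorem~\ref{thm:universal} are strongly convex, and their
dynamics are contracting. The cost is monotone and converges exponentially.
Hence none of these properties restricts the complexity of the approach to
the minimizer.
\end{remark}

\subsection{Polyhedral regularizers}
The construction depends on the freedom of an eigenvector to rotate. A
regularizer with a polyhedral epigraph offers no such freedom, and then the
conclusion is reversed.

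\begin{thm}[Non-oscillation at every step size]\label{thm:polyhedral}
Let $f$ be quadratic, not necessarily convex, let $g$ be convex and
polyhedral, and let $\alpha>0$. If a trajectory of~\eqref{eq:pgd} converges
to $x^\star$, then
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item for all large $t$, $z(t)=x^\star+\sum_j\e^{-\kappa_jt}w_j$, a finite
  sum with real exponents $\kappa_j$ and constant vectors $w_j$;
\item the curve $(x(t),z(t))$ is non-oscillating.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:polyhedral}.
\end{proof}

\section{Undecidability of exponential convergence of the cost}
\label{sec:undecidable}
We turn to the question raised in~\cite{GDB24}. We say that the cost
\emph{decays exponentially} along a trajectory if
$F(X(t))-F^*\le c_1\e^{-c_2t}$ for some $c_1,c_2>0$ and all $t\ge0$.

\begin{thm}[Undecidability]\label{thm:undecidable}
Fix a rational $\varepsilon\in(0,1)$ and let $\alpha=\lambda=1$. No algorithm
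decides, given rational $\cA$, $b$, and $X(0)$, whether the
cost~\eqref{eq:recovery} decays exponentially along the trajectory
of~\eqref{eq:pgd} from $X(0)$. This remains true for problems that have a
unique minimizer and $L\le1+\varepsilon$.
\end{thm}

\begin{proof}
We use the following theorem of Laczkovich~\cite{L03}. In the ring of
functions on $\R$ generated by the integers and by $\tau$, $\sin\tau^j$, and
$\sin(\tau\sin\tau^j)$ for $j\ge1$, it is undecidable whether a given
function $\phi$ takes a positive value. The ring is closed under
$\tau\mapsto-\tau$, so the same question on $[0,\infty)$ is undecidable. From
$\phi$ we compute an instance whose cost decays exponentially if and only if
$\phi\le0$ on $[0,\infty)$.

\emph{Step 1: Simulating $\phi$.} The generators occurring in $\phi$, the
auxiliary functions $\tau$ and $\sin\tau^j$, the corresponding cosines, and
$y_1=\phi$ together solve a polynomial system $dy/d\tau=h(y)$. Its
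coefficients and initial values are integers. Append one constant coordinate
equal to half of $\|y(0)\|^2$. For the enlarged system $1+\|y(0)\|^2$ is the
square of a rational number, so $\zeta(0)$ is rational.

Apply the construction of Theorem~\ref{thm:universal} with $\varepsilon/2$.
Rational values of $\omega,\eta,\kappa$ can be computed from bounds on
coefficients. The span of $\Psi$ is the span of the coefficients of its
homogenization in $\zeta$, so its orthogonal projector is rational and
computable. The remaining steps are polynomial algebra and the solution of
consistent rational linear systems. We obtain a rational operator $\cM_0$
with $\|\cM_0\|_{\rm op}\le\varepsilon/2$, and a solution $X^0(t)$
of~\eqref{eq:X} with rational initial state, $\|X^0(0)\|\le1/8$, and
$X^0_{\ell\ell}(0)=0$. Its output entry $Z^0_{\ell\ell}(t)$ is a positive
multiple of $\phi(\tau(t))_+$.

\emph{Step 2: A slow block.} Add three rows and columns. Let $X^\star,J,G$
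vanish outside the new $3\times3$ diagonal block, where they equal,
respectively,
\[
 \begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\quad
 \begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\quad
 \begin{pmatrix}0&0&1\\0&0&1\\1&1&0\end{pmatrix}.
\]
Extend $\cM_0$ and $X^0$ by zero. Let $E_{\ell\ell}$ be the matrix unit at
position $(\ell,\ell)$, and define the self-adjoint operator
\[
 \cM X=\cM_0X+\tfrac{\varepsilon}{4}
   \bigl(\ip{G}{X}E_{\ell\ell}+X_{\ell\ell}G\bigr)+\tfrac12\ip{J}{X}J .
\]
Then $\cM X^\star=0$ and $\cM J=J$, and $\cM$ has norm at most $\varepsilon$
on $J^\perp$. So $Q=\mathrm{Id}-\cM$ is positive semidefinite with null space
$\R J$, its range contains $I$, and $L\le1+\varepsilon$.
Lemma~\ref{lem:embedding} yields rational $\cA$ and $b$.
By~\eqref{eq:cost}, the minimizers are the positive semidefinite matrices in
$X^\star+\R J$. Thus $X^\star$ is the only one.

Start from $X(0)=X^\star+X^0(0)$. By Lemma~\ref{lem:lyapunov},
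$X(t)\to X^\star$ and $\|X(t)-X^\star\|\le1/4$ for all $t$. The output is
$(X^\star+\cM X)_+$. The matrix $X^\star+\cM X$ is block diagonal, with last
block
\[
 \Upsilon=\begin{pmatrix}1&\sigma&\beta\\\sigma&0&\beta\\
   \beta&\beta&0\end{pmatrix},\quad
 \sigma=\tfrac12\ip{J}{X},\quad\beta=\tfrac{\varepsilon}{4}X_{\ell\ell}.
\]
Its eigenvalues $\mu_1>\mu_2\ge\mu_3$ sum to one, with $\mu_1\ge3/4$ and
$|\mu_2|,|\mu_3|\le1/4$.

Let $\delta_{ij}$ be the divided difference of $\mu\mapsto\mu_+$ at
$\mu_i,\mu_j$, with $\delta_{23}=0$ if $\mu_2=\mu_3$. Put
$\chi=(\delta_{12}-\delta_{23})/(\mu_1-\mu_3)\in[0,2]$. Interpolation on the
spectrum gives
\[
 \Upsilon_+=(\mu_3)_+I+\delta_{23}(\Upsilon-\mu_3I)
   +\chi(\Upsilon-\mu_2I)(\Upsilon-\mu_3I).
\]
The $(1,2)$ entry is $(\delta_{23}+\chi\mu_1)\sigma+\chi\beta^2$. Hence
\begin{equation}\label{eq:sigma}
  \dot\sigma=(\gamma-1)\sigma+\chi\beta^2,\qquad\sigma(0)=0,
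\end{equation}
where $\gamma=\delta_{23}+\chi\mu_1=\delta_{12}+\chi\mu_3$. The function
$\gamma$ is bounded, and $\gamma(t)\to1$ because $X(t)\to X^\star$. If
$\beta\ne0$, then $\mu_3<0$, and so $\chi>0$.

\emph{Step 3: The two cases.} Suppose $\phi\le0$ on $[0,\infty)$. Then
$X^0_{\ell\ell}\equiv0$, so $X^\star+X^0(t)$ solves the enlarged dynamics. It
converges exponentially by Theorem~\ref{thm:universal}(i). Since $F$ is
locally Lipschitz, the cost decays exponentially.

Suppose instead that $\phi$ is positive somewhere on $[0,\infty)$. We claim
that $\beta\not\equiv0$. Otherwise $\sigma\equiv0$ by~\eqref{eq:sigma}, the
last block of $X$ is constant, and the first block equals $X^0(t)$. This
gives $Z^0_{\ell\ell}=X_{\ell\ell}+\dot X_{\ell\ell}\equiv0$, a
contradiction. Now~\eqref{eq:sigma} shows that $\sigma(t_0)>0$ for some
$t_0$, and that
\[
  \sigma(t)\ge\sigma(t_0)\exp\int_{t_0}^t(\gamma-1)\,dt'=\e^{-o(t)}.
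\]
If the cost decayed exponentially, then by~\eqref{eq:dissipation} so would
$\int_t^{t+1}\|\dot X\|^2$. By the Cauchy--Schwarz inequality and summation
over unit intervals, so would $\|X(t)-X^\star\|$. This contradicts the lower
bound on $\sigma$.
\end{proof}

\section{Applications and Examples}\label{sec:apps}

\subsubsection*{Example \#1: The LASSO problem}
Consider $F(x)=\frac12\|Ax-u\|^2+\lambda\|x\|_1$ with $\lambda>0$.

\begin{cor}
For all data, all step sizes, and all initial states, the sign pattern of the
output changes finitely many times.
\end{cor}
\begin{proof}
The trajectory converges by Lemma~\ref{lem:lyapunov}, so
Theorem~\ref{thm:polyhedral} applies.
\end{proof}

For the closely related locally competitive algorithm, finiteness of
switching was proved in~\cite{BRR12} under the assumption that no unit of the
solution lies exactly at its threshold. No such assumption is needed here.

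\subsubsection*{Example \#2: Matrix recovery}
Apply Theorem~\ref{thm:universal} to the harmonic oscillator
$y=(\cos\tau,\sin\tau)$. By~\eqref{eq:rank}, apart from isolated instants,
the rank of the output alternates between $10$ and $11$ forever. Applied to
the Lorenz system, the theorem gives a contracting solver in which three
ratios of output entries trace the Lorenz attractor.

Oscillation is already possible for $4\times4$ matrices. Let $m=1$ and
$\zeta=(\cos\theta,\sin\theta)$ with $\theta=s/4$. In the frame rotated by
$\theta$, take
\[
 A=\begin{pmatrix}10&-7\\-7&18\end{pmatrix},\
 B=\begin{pmatrix}10&9\\-7&2\end{pmatrix},\
 C=\begin{pmatrix}10&9\\9&50\end{pmatrix}.
\]
In the fixed frame their entries are quadratic forms in $\zeta$, and so are
their derivatives. The matrix~\eqref{eq:N} annihilates $(\zeta,\zeta)$. In
the rotated frame the orthogonal complement of this vector consists of the
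vectors $(w_1/2,w_2,-w_1/2,w_3)$. In these coordinates the form $N-4I$ has
leading principal minors $8$, $63$, and $1480$, so~\eqref{eq:gap} holds.
With $\vartheta=2(\theta'-\theta)$ we have $\D=-\frac12\partial_\vartheta$ and
\begin{align*}
 \sA&=14-4\cos\vartheta-7\sin\vartheta,\\
 \sB&=6+4\cos\vartheta+\sin\vartheta,\\
 \sC&=30-20\cos\vartheta+9\sin\vartheta .
\end{align*}
Therefore
\begin{align*}
 (3-\D)(\sA-4)&=30-\tfrac{31}{2}\cos\vartheta-19\sin\vartheta,\\
 (1-\D)\sC&=30-\tfrac{31}{2}\cos\vartheta+19\sin\vartheta,\\
 (2-\D)\sB&=12+\tfrac{17}{2}\cos\vartheta,
\end{align*}
and~\eqref{eq:kernel} is symmetric. Steps~4 and~5 apply with $K$ and $q$
omitted, $\iota$ the inclusion, and $\dot s=4r^2/(1+r^2)$. We may take
$\tilde X=-\int_s^\infty r\,vv^\top ds'$. Its upper left block is
\[
 -\frac r2\left[I+\frac{2}{\sqrt5}
 \begin{pmatrix}\cos\varphi&\sin\varphi\\
   \sin\varphi&-\cos\varphi\end{pmatrix}\right],
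\]
where $\varphi=s/2+\arctan(1/2)$. Its other blocks are $O(r^2)$. Thus $X(t)$
converges exponentially to the minimizer $0$, while the secants
$X(t)/\|X(t)\|$ accumulate on a whole circle. Even the analogue of Thom's
gradient conjecture fails for~\eqref{eq:pgd}.

\subsubsection*{Example \#3: Matrix factorization}
The question in~\cite{GDB24} also covers matrix factorization with a nuclear
norm on each factor. Here a scalar instance gives a negative answer. Take
\[
  F=\tfrac12(3-w_1w_2)^2+2|w_1|+2|w_2|
\]
and start with $w_1=w_2=w$ slightly above $1$. The dynamics reduce to
$\dot w=-\alpha(w-1)^2(w+2)$, so $w-1\sim1/(3\alpha t)$. The cost exceeds its
limit by an amount asymptotic to $2(w-1)^3$, which is of order $t^{-3}$.

\section{Discussion}
Monotonicity of the cost holds at every step size, but the geometry of
gradient flows does not. For matrix recovery, the proximal gradient dynamics
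are a semialgebraic gradient flow when $\alpha L<1$. For every $\alpha L>1$
they can reproduce any polynomial system. Exponential decay of the cost along
a given trajectory is undecidable with $\alpha L$ arbitrarily close to one.
For the LASSO problem there is no such transition.

Our examples have limitations. They violate strict complementarity, they use
specially chosen initial states, and the simulation runs in logarithmic time
at exponentially small amplitude. We do not know whether oscillation can
occur on an open set of initial states, or from $X(0)=0$. We have also not
treated the endpoint $\alpha L=1$.

\appendix
\subsection{Technical Results}
The first lemma is standard; see~\cite{B03,AA15} for arguments of this type.

\begin{lemma}[Convergence for convex problems]\label{lem:lyapunov}
Let $Q\succeq0$ and let $x^\star$ minimize~\eqref{eq:problem}. Every
trajectory of~\eqref{eq:pgd} converges to a minimizer, and
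$\|x(t)-x^\star\|^2\le(1+\alpha L)\|x(0)-x^\star\|^2$.
\end{lemma}
\begin{proof}
Let $w=x-x^\star$. Monotonicity of $\partial g$ at $z$ and $x^\star$ gives
$\ip{-\dot w-\alpha Qw}{w+\dot w}\ge0$. Hence
$\mathcal E=\frac12\ip{w}{(I+\alpha Q)w}$ satisfies
$\dot{\mathcal E}\le-\|\dot w\|^2$, which proves the bound. Moreover $\dot x$
is square integrable and Lipschitz, so it tends to zero. Every cluster point
is thus an equilibrium, and hence a minimizer. Taking $x^\star$ to be a
cluster point gives $\mathcal E\to0$.
\end{proof}

\begin{lemma}[Matrix representation]\label{lem:gram}
Let $(\sA,\sB,\sC)$ be admissible, of degree at most $2k$ in $\zeta'$, where
$k\ge1$. Put $a=\zeta^{\otimes k}$ and $a'=\zeta'^{\otimes k}$. There are
matrices $A=A^\top$, $B$, and $C=C^\top$, whose entries are even polynomials
in $\zeta$, such that for $\zeta,\zeta'\in\Sph$,
\begin{gather*}
  a'^\top Aa'=\sA,\quad a'^\top Ba'=\sB,\quad a'^\top Ca'=\sC,\\
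  Aa=Ba,\qquad B^\top a=Ca .
\end{gather*}
Rational kernels give matrices with rational coefficients.
\end{lemma}
\begin{proof}
Let $\sK$ be one of the three kernels. Using powers of $\|\zeta'\|^2$, make
it homogeneous of degree $2k$ in $\zeta'$. Let $\sK[\cdot,\dots,\cdot]$ be
the associated symmetric multilinear form. With $\pi=I-\zeta\zeta^\top$,
substitute $\zeta'=\ip{\zeta}{\zeta'}\zeta+\pi\zeta'$ to get
\[
 \sK=\sum_{j=0}^{2k}\binom{2k}{j}\ip{\zeta}{\zeta'}^{2k-j}\,
 \sK[\zeta,\dots,\zeta,\underbrace{\pi\zeta',\dots,\pi\zeta'}_{j}].
\]
The term $j=0$ is $c\ip{a}{a'}^2$, where $c(\zeta)$ is the common diagonal
value of the three kernels. The term $j=1$ is $2\ip{a}{a'}\ip{w_{\sK}}{a'}$,
where
\[
  w_{\sK}=\tfrac12\nabla_{\zeta'}\sK(\zeta,\zeta)\otimes\zeta^{\otimes(k-1)}.
\]
The gradient is taken on the sphere, so $w_{\sK}\perp a$.

Each term with $j\ge2$ is a multilinear form in $2k$ copies of $\zeta'$, at
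least two of which are acted on by $\pi$. Split the copies into two groups of
$k$, each containing such a copy. This writes the term as $a'^\top Ea'$ with
$Ea=E^\top a=0$. Sum these matrices over $j\ge2$ and symmetrize to obtain
$E_{\sK}$. Now set
\begin{align*}
 A&=c\,aa^\top+w_{\sA}a^\top+aw_{\sA}^\top+E_{\sA},\\
 B&=c\,aa^\top+w_{\sA}a^\top+aw_{\sC}^\top+E_{\sB},\\
 C&=c\,aa^\top+w_{\sC}a^\top+aw_{\sC}^\top+E_{\sC}.
\end{align*}
All entries are even in $\zeta$. The quadratic forms are correct because
$w_{\sA}+w_{\sC}=2w_{\sB}$, by~\eqref{eq:admissible}. Finally,
$Aa=Ba=ca+w_{\sA}$ and $B^\top a=Ca=ca+w_{\sC}$.
\end{proof}

\begin{lemma}[Self-adjoint interpolation]\label{lem:selfadjoint}
Let $\Psi(p)$ be a family of vectors in a Euclidean space, and let $\cW_0$ be
linear. If $\ip{\cW_0\Psi(p)}{\Psi(p')}$ is symmetric in $(p,p')$, then some
self-adjoint $\cW$ agrees with $\cW_0$ on every $\Psi(p)$.
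\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projector onto the span of the family. By
assumption $P\cW_0P$ is self-adjoint. So $\cW=\cW_0P+P\cW_0^*-P\cW_0P$ is
self-adjoint and satisfies $\cW P=\cW_0P$.
\end{proof}

\begin{lemma}[Realization as matrix recovery]\label{lem:embedding}
Let $\cM$ be a self-adjoint operator on $\R^{n\times n}$ that takes symmetric
values and has $\|\cM\|_{\rm op}\le1$. Suppose that $I$ lies in the range of
$Q=\mathrm{Id}-\cM$. Let $X^\star\succeq0$ satisfy $\cM X^\star=0$. Then
there are $\cA$ and $b$, with $\cA^*\cA=Q$, for which the
cost~\eqref{eq:recovery} with $\lambda=1$ satisfies
\begin{align}
 F(X)-F^*={}&\tfrac12\ip{X-X^\star}{Q(X-X^\star)}\nonumber\\
   &+\|X\|_*-\tr X.\label{eq:cost}
\end{align}
For $\alpha=1$, every trajectory with $\|X(0)-X^\star\|\le1$ has output
$Z=(X^\star+\cM X)_+$. If $\cM$ and $X^\star$ are rational, then rational
$\cA$ and $b$ can be computed.
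\end{lemma}
\begin{proof}
Factor $Q=\cA^*\cA$. In the rational case, use an $LDL^\top$ factorization
and write each pivot as a sum of four rational squares. Solve $Q\Xi=I$ and
put $b=\cA[X^\star+\Xi]$. Expanding the square gives~\eqref{eq:cost} up to a
constant. Its right side is nonnegative and vanishes at $X^\star$, so the
constant is as stated.

Next, $X-\nabla f(X)=I+X^\star+\cM X$ is symmetric. By
Lemma~\ref{lem:lyapunov} and $L\le2$, we have
$\|\cM X\|\le\|X-X^\star\|\le\sqrt3$. So every eigenvalue $\mu$ of
$X^\star+\cM X$ exceeds $-2$, and soft thresholding by one maps $1+\mu$ to
$\mu_+$.
\end{proof}

The last lemma adapts Thom's argument for homogeneous potentials, recalled
in~\cite[Section~2]{KMP00}, to flows that switch between subspaces.

\begin{lemma}[Switched symmetric flows]\label{lem:switched}
Let $H$ be symmetric, and consider finitely many subspaces $S$ with
orthogonal projectors $P_S$. Let $p\colon[0,\infty)\to\R^n$ be locally
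Lipschitz. Suppose that, for almost every $t$, one of the subspaces satisfies
$p\in S$ and $\dot p=-P_SHp$. Then, for all large $t$, $p(t)$ is a finite sum
$\sum_j\e^{-\kappa_jt}w_j$ with real $\kappa_j$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Since
$\|\dot p\|\le\|H\|_{\rm op}\|p\|$, we may assume that $p$ never vanishes.
Put $\hat p=p/\|p\|$ and $\rho=\ip{\hat p}{H\hat p}$. Then
\[
  \dot{\hat p}=-(P_SH\hat p-\rho\hat p),\qquad
  \dot\rho=-2\|\dot{\hat p}\|^2,
\]
so $\rho$ decreases to a limit $\kappa$. Choose $\kappa'>\kappa$ such that
none of the operators $H_S=P_SH|_S$ has an eigenvalue in $(\kappa,\kappa')$.
From $(H_S-\kappa)(H_S-\kappa')\succeq0$ we get
\[
  \|\dot{\hat p}\|^2=\|H_S\hat p\|^2-\rho^2\ge(\rho-\kappa)(\kappa'-\rho).
\]
If $\rho$ reaches $\kappa$, then $\hat p$ is constant afterwards. Otherwise,
for large $t$,
$\|\dot{\hat p}\|\le-\dot\rho/\bigl(2\sqrt{(\rho-\kappa)(\kappa'-\rho)}\bigr)$,
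which is integrable. In both cases $\hat p$ converges to a unit vector $v$.

Every subspace used at arbitrarily large times contains $v$, and we discard
the others. Let $w=Hv-\kappa v$, so that $w\perp v$. At times when $P_Sw=0$,
both $\ip{w}{p}$ and its derivative vanish. At times when $P_Sw\ne0$,
\begin{align*}
  \tfrac{d}{dt}\ip{w}{p}&=-\|p\|\bigl(\|P_Sw\|^2+o(1)\bigr),\\
  \tfrac{d}{dt}\ip{w}{\hat p}&=-\|P_Sw\|^2+o(1).
\end{align*}
So $\ip{w}{p}$ is eventually nonincreasing. Since $\ip{w}{\hat p}$ is
bounded, times of the first kind occur arbitrarily late. Hence
$\ip{w}{p}=0$ for all large $t$, and almost all large times are of the first
kind.

It follows that $\frac{d}{dt}\ip{v}{p}=-\kappa\ip{v}{p}$ for large $t$. With
$S'=S\cap v^\perp$ we have $P_{S'}Hv=0$. So $p'=p-\ip{v}{p}v$ satisfies
$p'\in S'$ and $\dot p'=-P_{S'}Hp'$. The induction hypothesis in $v^\perp$
completes the proof.
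\end{proof}

\subsection{Proof of Theorem~\ref{thm:polyhedral}}\label{app:polyhedral}
Partition the domain of $g$ into finitely many relatively open polyhedra, on
each of which $g$ is affine. Let $S$ be the direction space of one of them,
and let $g_S\in S$ be the gradient of $g$ on that polyhedron. Every
subgradient $\xi$ at one of its points satisfies $P_S\xi=g_S$.

Put $u=x-\alpha\nabla f(x)$. Then $u=z+\alpha\xi$ with $\xi\in\partial g(z)$,
and $z$ and $\xi$ are locally Lipschitz in time. Since $f$ is quadratic,
\[
  \dot u=(I-\alpha Q)(z-x)=-\alpha\bigl(\nabla f(z)+\xi\bigr).
\]
At almost every time that $z$ spends in the polyhedron, $\dot z\in S$ and
$P_S\dot\xi=0$. At such times
\[
  \dot z=P_S\dot u=-\alpha\bigl(P_S\nabla f(z)+g_S\bigr).
\]
The limit $x^\star$ is an equilibrium, so $z\to x^\star$ and $\dot u\to0$. If
the polyhedron is visited at arbitrarily large times, then its closure
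contains $x^\star$, and $P_S\nabla f(x^\star)+g_S=0$. Hence, for almost all
large $t$, the vector $p=z-x^\star$ satisfies $p\in S$ and
$\dot p=-\alpha P_SQp$. Lemma~\ref{lem:switched} gives (i).

By (i) and $\dot x=-x+z$, any polynomial in $(x,z)$ is, for large $t$, a
finite combination of terms $t^j\e^{\mu t}$ with real $\mu$. Its sign is
therefore eventually constant. For bounded times we use the theorem
of~\cite{TC11}: along a trajectory of a continuous piecewise affine vector
field, a compact time interval splits into finitely many subintervals, on
each of which a single affine equation holds. On each subinterval $x$ and
$z=x+\dot x$ are restrictions of entire functions. There a polynomial in
$(x,z)$ either vanishes identically or has finitely many zeros. This
proves (ii).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AA15} B.~Abbas and H.~Attouch, ``Dynamical systems and
forward-backward algorithms associated with the sum of a convex
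subdifferential and a monotone cocoercive operator,'' \emph{Optimization},
vol.~64, 2015.

\bibitem{HJ21} S.~Hassan-Moghaddam and M.~R. Jovanovi\'c, ``Proximal gradient
flow and Douglas--Rachford splitting dynamics: Global exponential stability
via integral quadratic constraints,'' \emph{Automatica}, vol.~123, 2021.

\bibitem{GDB24} A.~Gokhale, A.~Davydov, and F.~Bullo, ``Proximal gradient
dynamics: Monotonicity, exponential convergence, and applications,''
arXiv:2409.10664, 2024.

\bibitem{KMP00} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski, ``Proof of the
gradient conjecture of R.~Thom,'' \emph{Ann. of Math.}, vol.~152, 2000.

\bibitem{NO1} ``Non-oscillation of real analytic gradient trajectories,''
preprint, arXiv:2612.21513, 2026.

\bibitem{NO2} ``Non-oscillation of gradient trajectories for definable
potentials,'' preprint, arXiv:2612.33902, 2026.

\bibitem{BP22} J.~Bolte and E.~Pauwels, ``Curiosities and counterexamples in
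smooth convex optimization,'' \emph{Math. Program.}, vol.~195, 2022.

\bibitem{DHL22} A.~Daniilidis, M.~Haddou, and O.~Ley, ``A convex function
satisfying the \L{}ojasiewicz inequality but failing the gradient conjecture
both at zero and infinity,'' \emph{Bull. London Math. Soc.}, vol.~54, 2022.

\bibitem{G14} V.~Grandjean, ``Gradient trajectories for plane singular
metrics I: Oscillating trajectories,'' \emph{Demonstratio Math.}, vol.~47,
2014.

\bibitem{BRR12} A.~Balavoine, J.~Romberg, and C.~J. Rozell, ``Convergence and
rate analysis of neural networks for sparse approximation,'' \emph{IEEE
Trans. Neural Netw. Learn. Syst.}, vol.~23, 2012.

\bibitem{LFP17} J.~Liang, J.~Fadili, and G.~Peyr\'e, ``Activity
identification and local linear convergence of forward-backward-type
methods,'' \emph{SIAM J. Optim.}, vol.~27, 2017.

\bibitem{ZS17} Z.~Zhou and A.~M.-C. So, ``A unified approach to error bounds
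for structured convex optimization problems,'' \emph{Math. Program.},
vol.~165, 2017.

\bibitem{T17} T.~Tao, ``On the universality of potential well dynamics,''
\emph{Dyn. Partial Differ. Equ.}, vol.~14, 2017.

\bibitem{CMP22} R.~Cardona, E.~Miranda, and D.~Peralta-Salas, ``Turing
universality of the incompressible Euler equations and a conjecture of
Moore,'' \emph{Int. Math. Res. Not.}, 2022.

\bibitem{SO03} J.~\v{S}\'ima and P.~Orponen, ``Continuous-time symmetric
Hopfield nets are computationally universal,'' \emph{Neural Comput.},
vol.~15, 2003.

\bibitem{PB13} P.~Patrinos and A.~Bemporad, ``Proximal Newton methods for
convex composite optimization,'' in \emph{IEEE Conf. Decision and Control},
2013.

\bibitem{L03} M.~Laczkovich, ``The removal of $\pi$ from some undecidable
problems involving elementary functions,'' \emph{Proc. Amer. Math. Soc.},
vol.~131, 2003.

\bibitem{B03} J.~Bolte, ``Continuous gradient projection method in Hilbert
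spaces,'' \emph{J. Optim. Theory Appl.}, vol.~119, 2003.

\bibitem{TC11} L.~Q. Thuan and M.~K. Camlibel, ``Continuous piecewise affine
dynamical systems do not exhibit Zeno behavior,'' \emph{IEEE Trans. Autom.
Control}, vol.~56, 2011.
\end{thebibliography}

\end{document}
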